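# A Source Coding Theorem for Random Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

# Abstract

Ferns introduced bisimulation metrics for Markov decision processes (MDPs) as a tool for lossy compression, and tested them on random MDPs. We determine asymptotically how well such MDPs can be compressed by any method.

We treat sparse random MDPs built from finitely many communicating state types, with $n$ independently generated states of each type, at least two actions, and no deterministic transitions. Let $n\to\infty$, let the discount factor $\gamma$ tend to 1, and let $\exp((1-\gamma)^{-3})\le k\le n^{1-\delta}$ for a fixed $\delta>0$. The least average bisimulation distance to an MDP with $k$ states is then
$$\Delta\,(\ln k)^{-(1-\gamma)/h}+o(1)$$
in probability. Here $h$ is the largest entropy rate that a policy can generate. The constant $\Delta$ is positive whenever every reward carries independent, nondegenerate noise. The lower bound holds for all $3\le k\le n^{1-\delta}$, however fast $\gamma$ tends to 1.

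# Chapter 1. Introduction

Here are two situations in which one would like a smaller model.

- *A random benchmark.* For every state and action, a generator draws a reward, a few successor states, and probabilities for those successors [3]. We may replace the result by any MDP with $k$ states. How close to the original can we get?

- *A small system with many imperfect copies.* A plant has a few operating modes, each realized by many physical configurations. Transitions between modes follow a small MDP, but the configurations are wired together at random, and each has slightly different rewards. The small MDP is accurate up to the size of this noise. How many more states does it take to do much better?

Ferns [8] made closeness precise by defining a bisimulation metric on the states of an MDP, with lossy compression as the intended use. His experiments cluster random MDPs and compare size with error. The useful range of cluster radii shrinks as the discount factor grows, and the thesis leaves this tradeoff for further study.

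In this work we find the optimal tradeoff between size and metric error, in the limit of large MDPs and long horizons. We assume bounded branching, finitely many communicating types, independently generated states, at least two actions, and no deterministic transitions. The compressed model is arbitrary. It need not come from a partition, and it may be chosen after seeing the whole MDP.

Write $H=1/(1-\gamma)$. When the rewards are independently noisy, there is a critical distance $\Delta>0$. Any distance above $\Delta$ can be attained with at most $\exp(H^3)$ states. A distance $\epsilon<\Delta$ takes
$$k=\exp\exp\Big(\big(h\ln(\Delta/\epsilon)+o(1)\big)H\Big)$$
states. Both statements hold as long as these sizes are below $n^{1-\delta}$. Once $H$ is much larger than $\ln\ln n$, no model with $n^{1-\delta}$ states gets a fixed amount below $\Delta$.

The exponent $h$ is the optimal long-run value of maximum entropy control. A model with $k$ states can describe about $\ln k$ nodes of the tree of possible futures. The best choice of nodes contains the paths of every policy for about $(\ln\ln k)/h$ steps, and no choice contains those of a maximum entropy policy for longer. The main difficulty is to show that the description is worthless afterwards, although the couplings that define the metric may look arbitrarily far ahead.

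## 1.1 Outline

- Chapter 2 recalls the metric and some facts from information theory.
- Chapter 3 states the coding theorem and proves its analogue for random trees.
- Chapter 4 transfers the result to finite MDPs and applies it to clustering.
- Chapter 5 discusses related work and remaining questions.

# Chapter 2. Background

## 2.1 The RL Metric

All MDPs share a finite action set $A$. They have rewards $r_s^a\in[0,1]$ and finitely supported transition distributions $P_s^a$. States of different MDPs are compared in the disjoint union.

**Definition 2.1.1.** The *RL metric* $m=m_\gamma$ is the limit of the iterates $m^{(0)}=0$,
$$m^{(j+1)}(s,z)=\max_{a\in A}\Big((1-\gamma)|r_s^a-r_z^a|+\gamma\, m^{(j)}(P_s^a,P_z^a)\Big).$$
Applied to two distributions, a metric denotes the least expected distance over their couplings.

This is the metric of [8, Corollary 3.1.7] with $c_R=1-\gamma$ and $c_T=\gamma$, the choice used in the experiments there. It is a 1-bounded pseudometric and a fixed point of the recursion. Moreover $0\le m-m^{(j)}\le\gamma^j$, and $m^{(j)}$ depends only on the first $j$ steps from each state.

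A *model* is a finite MDP. For a model or a set of model states $N$, we write $m(s,N)=\min_{z\in N}m(s,z)$. The *sink* is an absorbing state with reward $1/2$.

**Definition 2.1.2.** For an MDP $M$ with finite state set $S$, let
$$\operatorname{dist}_\gamma(M,k)=\inf_{|N|\le k}\ \frac1{|S|}\sum_{s\in S}m(s,N).$$

## 2.2 Plays

A *play* is a random sequence of pairs $(s_t,z_t)$. At each step an action $a_t$ is chosen and the cost $c_t=|r_{s_t}^{a_t}-r_{z_t}^{a_t}|$ is incurred. The next pair is drawn from a coupling of $P_{s_t}^{a_t}$ and $P_{z_t}^{a_t}$ that is optimal for $m_\gamma$. Ties are broken by a fixed measurable rule.

An action is *uniform* if it is drawn uniformly and independently of everything before it. For a second discount factor $\gamma_0$, an action is *$\gamma_0$-greedy* if it attains the maximum in the fixed point equation for $m_{\gamma_0}(s_t,z_t)$. We write $H_0=1/(1-\gamma_0)$.

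**Lemma 2.2.1.** *In any play the following hold.*

1. $\mathbb E\,m(s_0,z_0)\ge\gamma^t\,\mathbb E\,m(s_t,z_t)$.
2. *If from time $t_0$ onward each successive round of $J$ steps has expected total cost at least $Jd$, then $\mathbb E\,m(s_0,z_0)\ge\gamma^{t_0+J}d$.*
3. *If the actions at times $t,\dots,t+L-1$ are $\gamma_0$-greedy, then*
$$\sum_{j=t}^{t+L-1}\mathbb E\,c_j\ \ge\ \sum_{j=t+1}^{t+L}\mathbb E\,m_{\gamma_0}(s_j,z_j)-H_0 .$$

*Proof.* The fixed point equation gives
$$\mathbb E\,m(s_t,z_t)\ge(1-\gamma)\mathbb E\,c_t+\gamma\,\mathbb E\,m(s_{t+1},z_{t+1}).$$
This yields item 1, and also $\mathbb E\,m(s_0,z_0)\ge(1-\gamma)\sum_t\gamma^t\,\mathbb E\,c_t$. Item 2 follows because $(1-\gamma)J\ge1-\gamma^J$.

Put $f_j=\mathbb E\,m_{\gamma_0}(s_j,z_j)$. A greedy step gives $f_j\le(1-\gamma_0)\mathbb E\,c_j+\gamma_0f_{j+1}$, whichever coupling is used. Thus $\mathbb E\,c_j\ge f_{j+1}+H_0(f_j-f_{j+1})$, and we sum over $j$. □

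## 2.3 Divergence

We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information, both in nats. Suppose a random element $Y$ has a reference law $P$, which may be determined by another random element $W$. We write
$$K(Y\mid W)=\mathrm{KL}\big(\mathrm{law}(Y\mid W)\,\|\,P\big).$$
This is a function of $W$. Besides the chain rule, data processing and Pinsker's inequality, we use three standard facts [6].

- **(D1)** If the reference law of $(Y_1,\dots,Y_j)$ is a product, then $\sum_iK(Y_i\mid W)\le K(Y_1,\dots,Y_j\mid W)$.
- **(D2)** For an event $G$ determined by $W$, we have $\mathbb E[1_GK(Y\mid W,V)]\le\mathbb E[1_GK(Y\mid W)]+I(Y;V\mid W)$.
- **(D3)** If $P(E)\le e^{-\lambda}$, then $Q(E)\le(\mathrm{KL}(Q\|P)+\ln2)/\lambda$.

We also use the bounded differences inequality [15]. If a function of independent variables changes by at most $c_v$ when variable $v$ changes, it exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_vc_v^2)$.

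# Chapter 3. A Coding Theorem

## 3.1 Sources

A *row* consists of a reward $r^a\in[0,1]$ and a probability vector $p^a=(p_1^a,\dots,p_B^a)$ for each action $a$. We call the pairs $(a,i)$ *slots* and the numbers $p_i^a$ *weights*.

**Definition 3.1.1.** A *source* consists of a finite set $X$ of types, a law on rows for each type, and a successor type $\tau(x,a,i)$ for each type and slot. We require that:

1. $|A|\ge2$;
2. almost surely every weight is less than 1;
3. the *type chain*, which moves from $x$ to $\tau(x,a,i)$ with probability $\mathbb E_xp_i^a/|A|$, is irreducible.

The source is *noisy* if, for each type, the rewards are independent of one another and of the weights, and none is almost surely constant.

We put $b=|A|B\ge4$. The source is fixed throughout. Implicit constants may depend on it and on fixed accuracy parameters.

The random MDP $M_n$ has states $S=X\times\{1,\dots,n\}$. Each state draws a row from the law of its type, and each slot draws a uniform successor of the prescribed type. All draws are independent. Action $a$ follows slot $(a,i)$ with probability $p_i^a$.

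With one type this is a random MDP of the kind used in [8, Section 4.1], except that we fix a reward law on $[0,1]$ in place of rescaled Gaussian samples. With several types and constant weights we obtain the second scenario of Chapter 1.

Locally, $M_n$ looks like a random tree $T$. Its nodes are the finite sequences of slots, and each node draws an independent row according to its type. We use the following notation.

- $\mathbf P_x$ is the law of $T$ when the root has type $x$. These are the reference laws in all divergences.
- $T_u$ is the subtree at $u$, and $T|_L$ is the collection of rows at depth less than $L$. A tree is identified with its root state.
- $p(u)$ is the product of the weights on the path to $u$.
- $U_t$ is the node occupied at time $t$, and $P^\pi(u)\le p(u)$ is the probability, given $T$, that policy $\pi$ visits $u$. Policies may depend on all of $T$.

Let $\mathcal H_L(T)$ be the largest entropy of $U_L$ over all policies. Then $\mathcal H_0=0$ and
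$$\mathcal H_L(T)=\ln\sum_ae^{q_L(T,a)},\qquad q_L(T,a)=\sum_ip_i^a\Big(\ln\frac1{p_i^a}+\mathcal H_{L-1}(T_{(a,i)})\Big).\tag{3.1}$$
The maximum is attained by choosing $a$ with probability $\exp(q_L(T,a)-\mathcal H_L(T))$. This is the soft Bellman recursion [22].

**Definition 3.1.2.** The *entropy rate* of the source is
$$h=\limsup_{L\to\infty}\ \max_x\ \mathbb E_x\mathcal H_L/L .$$
Let $\beta_\gamma(d)$ be the supremum of $\mathbf P_x(m_\gamma(T,z)\le d)$ over all types $x$ and all states $z$ of all models. The *critical distance* is
$$\Delta=\inf\{d\ge0:\ \ln(1/\beta_\gamma(d))=O(H)\text{ as }\gamma\to1\}.$$

We have $\ln|A|\le h\le\ln b$. For one type with a constant weight vector $p$ shared by all actions, $h=\ln|A|+\sum_ip_i\ln(1/p_i)$. The sink shows that $\Delta\le1/2$.

**Theorem 3.1.3.** *Fix a source, $\delta\in(0,1)$ and $\epsilon>0$. Let $n\to\infty$, $\gamma=\gamma_n\to1$ and $3\le k=k_n\le n^{1-\delta}$, with*
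$$(1-\gamma)\ln\ln k\to R\in[0,\infty].$$
*With probability tending to 1, the following hold in $M_n$.*

1. *For every model $N$ with at most $k$ states, all but $\epsilon|S|$ states satisfy $m(s,N)\ge\Delta e^{-R/h}-\epsilon$.*
2. *If $\ln k\ge H^3$, there is a model $N$ with at most $k$ states for which all but $\epsilon|S|$ states satisfy $m(s,N)\le\Delta e^{-R/h}+\epsilon$.*

*If the source is noisy, then $\Delta>0$.*

The condition in item 2 holds for large $n$ whenever $R>0$. The rest of this chapter treats trees, and the proof is completed in Chapter 4.

## 3.2 Where Policies Can Go

We first show that no policy can find a sparse random set, even if it knows the set and has unlimited time to steer.

**Lemma 3.2.1.** *There is a function $\omega$, with $\omega(\alpha)\to0$ as $\alpha\to0$, such that the following holds for every $L$ and $x$. Suppose that, given $T|_L$, the nodes at depth $L$ are marked independently, each with probability at most $\alpha$. Then*
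$$\mathbb E_x\sup_\pi P^\pi(U_L\text{ is marked})\le\omega(\alpha).$$

*Proof.* By monotonicity we may assume that the marks have probability exactly $\alpha$ and are independent of $T$. Let $\omega_L(\alpha)$ be the resulting expectation, maximized over $x$.

Since all weights are below 1, there is an exponent $q$ with $\kappa=\max_x\mathbb E_x\sum_{a,i}(p_i^a)^q<1$. Hence $\mathbb E_x\sum_{|u|=j}p(u)^q\le\kappa^j$. For small $\alpha$ put
$$j=\Big\lfloor\frac{\ln(1/\alpha)}{4\ln b}\Big\rfloor\ge1,\qquad\theta=\kappa^{j/(2q)}.$$
Then $\theta\le C\alpha^c$ for constants $C,c>0$. If $L<j$, we have $\omega_L(\alpha)\le b^j\alpha\le\alpha^{3/4}$.

Otherwise, give a node $v$ at depth $L-j$ a *second mark* if it has two marked descendants, or one whose path from $v$ has weight above $\theta$. Given $T|_{L-j}$, second marks are independent. For small $\alpha$, each has probability at most
$$(b^j\alpha)^2+\alpha\theta^{-q}\kappa^j\le\alpha^{3/2}+\alpha\kappa^{j/2}\le\alpha/2 .$$
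From a node without a second mark, every policy reaches a marked node with probability at most $\theta$. So $\omega_L(\alpha)\le C\alpha^c+\omega_{L-j}(\alpha/2)$. Iterating gives
$$\omega_L(\alpha)\le\alpha^{3/4}+C\sum_{i\ge0}(2^{-i}\alpha)^c,$$
uniformly in $L$. □

The next lemma is an equipartition property for controlled trees.

**Lemma 3.2.2.** *Fix $\eta>0$ and a root type.*

1. *For each $L$ there is a policy $\pi$, depending only on $T|_L$, such that $P^\pi(U_L)\le e^{-(h-\eta)L}$ with probability tending to 1 as $L\to\infty$. The probability is over both the tree and the path.*
2. *For large $L$ there is a set $\mathcal U(T)$ of at most $e^{(h+\eta)L}$ nodes at depth $L$ with $\mathbb E\sup_\pi P^\pi(U_L\notin\mathcal U)\le\eta$.*

*Proof.* Let $C_0$ bound the mean hitting times of the type chain. Choose $\ell$ and $x^*$ with $\mathbb E_{x^*}\mathcal H_\ell/(\ell+C_0)>h-\eta$.

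The policy acts uniformly until it meets type $x^*$, follows the $\ell$-step maximum entropy policy from there, and repeats. A maximum entropy phase that would run past time $L$ is replaced by uniform actions.

At the end of each phase the current subtree has not been inspected. The cycles, each beginning with a maximum entropy phase, are therefore independent and identically distributed up to the final cutoff. Their mean length is at most $\ell+C_0$. Their mean contribution to $-\ln P^\pi(U_L)$ is at least $\mathbb E_{x^*}\mathcal H_\ell$. The law of large numbers gives item 1.

Since $\mathcal H_L$ is at least the entropy generated by this policy, item 1 shows that $\mathbf P_x(\mathcal H_L/L<h-\xi)\to0$ for every $\xi>0$. The variables $\mathcal H_L/L$ are bounded, and their means have upper limit at most $h$. Therefore
$$\mathcal H_L/L\to h\quad\text{in probability, for every root type.}$$

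For item 2, fix a small $\xi\le\eta/4$. Choose $\alpha$ with $\omega(\alpha)\le\xi$, and then a new $\ell$ with $\mathbf P_x(\mathcal H_\ell>(h+\xi)\ell)\le\alpha$ for all $x$. Mark $v$ if $\mathcal H_\ell(T_v)>(h+\xi)\ell$. Let $\pi^*$ restart the $\ell$-step maximum entropy policy every $\ell$ steps, and set
$$\mathcal U=\{u:\ |u|=L,\ P^{\pi^*}(u)\ge e^{-(h+\eta)L}\}.$$
This set has the required size.

By (3.1), with $j$ steps left in a block at node $v$, *every* action satisfies
$$-\ln\pi^*(a\mid v)+q_j(T_v,a)=\mathcal H_j(T_v).$$
So under any policy, a block that starts at $v$ adds exactly $\mathcal H_\ell(T_v)$ to $-\ln P^{\pi^*}(U_t)$ in conditional expectation. The second moment of this increment is at most a constant $C_\ell$, because $-\ln\pi^*(a\mid v)\le\ell\ln b$ and $\sum_ip_i\ln^2p_i\le B$.

With $J=\lceil L/\ell\rceil$, it follows that
$$-\ln P^{\pi^*}(U_L)\le(h+\xi)J\ell+Y\ell\ln b+Z .$$
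Here $Y$ counts the blocks that start at marked nodes, and $Z$ is a martingale sum with $\mathbb E^\pi|Z|\le\sqrt{JC_\ell}$. Lemma 3.2.1 gives $\mathbb E\sup_\pi\mathbb E^\pi Y\le J\xi$.

For large $L$ the first term is at most $(h+\eta/2)L$. By Markov's inequality,
$$\mathbb E\sup_\pi P^\pi(U_L\notin\mathcal U)\le\frac{2}{\eta L}\Big(J\xi\ell\ln b+\sqrt{JC_\ell}\Big).$$
This is at most $\eta$ when $\xi$ is small and $L$ is large. □

## 3.3 The Critical Distance

Consider a play that starts at the root of a random tree $T$ and at a random model state $z_0$. Their joint law is arbitrary, apart from a fixed root type. We measure what the play knows about the tree ahead by
$$K_t=K(T_{U_t}\mid U_t,z_0,\dots,z_t).$$

**Lemma 3.3.1.** *Every step satisfies $\mathbb EK_{t+1}\le\mathbb EK_t+\ln b$. A step with a uniform action satisfies $\mathbb EK_{t+1}\le\frac12\mathbb EK_t+\ln b$.*

*Proof.* Condition on the past. Reveal in turn the action $a$, the state $z_{t+1}$, and the index $i$ of the slot taken. The action carries at most $\ln|A|$ nats about $T$, and the index at most $\ln B$. The state $z_{t+1}$ carries none, since its law given $T$ and $a$ is $P_{z_t}^a$. The first claim follows from (D2) and data processing.

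For the second claim, let $T^a$ be the tuple of the $B$ subtrees below action $a$. These tuples are independent under the reference law, so by (D1) their divergences sum to at most $K_t$. A uniform action selects one with mean divergence at most $K_t/|A|$. Revealing $z_{t+1}$ and $i$ adds at most $\ln B$. □

In particular, $t$ uniform steps give
$$\mathbb EK_t\le2^{-t}\,\mathbb EK_0+2\ln b.\tag{3.2}$$
A policy that spreads out faster dilutes the initial knowledge faster.

**Lemma 3.3.2.** *Let the first $L$ actions follow a policy $\pi$ that depends only on $T|_L$. Put $W=(T|_L,z_0,U_L)$ and $G=\{P^\pi(U_L)\le\lambda\}$. Then*
$$\mathbb E\big[1_GK(T_{U_L}\mid W)\big]\le\lambda\,\mathbb EK_0,$$
$$\mathbb E\big[1_GK(T_{U_L}\mid W,z_1,\dots,z_L)\big]\le\lambda\,\mathbb EK_0+L\ln b.$$

*Proof.* The chain rule and (D1) give $\sum_{|u|=L}\mathbb EK(T_u\mid T|_L,z_0)\le\mathbb EK_0$. Couplings preserve marginals, so given $(T,z_0)$ the node $U_L$ has law $P^\pi$. It is therefore independent of $T$ given $(T|_L,z_0)$. On $G$, each term of the sum is selected with probability at most $\lambda$. This proves the first bound.

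As in Lemma 3.3.1, $I(T;U_L,z_1,\dots,z_L\mid T|_L,z_0)\le L\ln b$. Hence $I(T_{U_L};z_1,\dots,z_L\mid W)\le L\ln b$, and (D2) gives the second bound. □

By definition, the mass of the heaviest ball of radius above $\Delta$ decays at most exponentially in $H$. Below $\Delta$ it decays doubly exponentially.

**Lemma 3.3.3.** *For every $d<\Delta$ there is $c>0$ such that $\beta_\gamma(d)\le\exp(-e^{cH})$ for all $\gamma$ close to 1.*

*Proof.* We may assume $d\ge0$. Choose $d'\in(d,\Delta)$ and small $c,\eta>0$ with $e^{-2c}(d'-3\eta)>d$. Put $C=10\ln b/\eta^2$. Since $d'<\Delta$, some fixed $\gamma_0$ satisfies $\beta_{\gamma_0}(d')\le e^{-CH_0}$. Let $L=\lceil H_0/\eta\rceil$.

Suppose that $\mathbf P_x(m(T,z)\le d)>\exp(-e^{cH})$. Condition $T$ on this event and start a play with $z_0=z$, so that $K_0\le e^{cH}$. Take $t_0=\lceil2cH\rceil$ uniform actions. Then repeat rounds consisting of $L$ actions that are $\gamma_0$-greedy, followed by one uniform action.

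By (3.2), $\mathbb EK_{t_0}\le1+2\ln b$. Lemma 3.3.1 then gives $\mathbb EK_t\le(L+2)\ln b$ at the start of every round, and $\mathbb EK_t\le(2L+2)\ln b$ for all $t\ge t_0$. By (D3),
$$\Pr\big(m_{\gamma_0}(T_{U_t},z_t)\le d'\big)\le\frac{(2L+2)\ln b+\ln2}{CH_0}\le\eta .$$

By Lemma 2.2.1(3), each round has expected cost at least
$$L(d'-\eta)-H_0\ge(L+1)(d'-3\eta).$$
Lemma 2.2.1(2) now gives $\mathbb E\,m(T,z)\ge\gamma^{t_0+L+1}(d'-3\eta)$. The right side tends to $e^{-2c}(d'-3\eta)>d$, which contradicts the conditioning. □

**Lemma 3.3.4.** *A noisy source has $\Delta>0$.*

*Proof.* Choose $\theta>0$ so that every reward law gives mass at most $1-\theta$ to each interval of length $2\theta$. Choose $\ell$ with $\theta2^\ell\ge2(1+2\ln b+\ln2)$. For $w\in A^{\ell+1}$, let $\varphi_w(s)$ be the expected reward of the last action when $w$ is executed from $s$.

Given the weights, $\varphi_w(T)$ is a weighted average of $B^\ell$ independent rewards, one of which has coefficient at least $B^{-\ell}$. Different words use different rewards. So for every $x$ and $z$,
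$$\mathbf P_x\big(|\varphi_w(T)-\varphi_w(z)|\le\theta B^{-\ell}\text{ for all }w\big)\le e^{-\theta2^\ell}.$$

Put $d_0=\theta/(4|A|b^\ell)$ and suppose that $\Delta<d_0$. For $\gamma$ close to 1, condition $T$ on a ball of radius $d_0$ and mass $e^{-O(H)}$. Play uniformly from its centre. By (3.2), $\mathbb EK_t\le1+2\ln b$ for all $t\ge t_0$, where $t_0=O(\ln H)$.

At each such time, (D3) shows that with probability at least $1/2$ some word separates $T_{U_t}$ from $z_t$ by more than $\theta B^{-\ell}$. That word is played next with probability $|A|^{-\ell-1}$. Couplings preserve marginals, so $\mathbb E\,c_{t+\ell}\ge2d_0$. Hence $\mathbb E\,m(T,z_0)\ge2d_0-o(1)$, a contradiction. □

## 3.4 A Lower Bound

**Theorem 3.4.1.** *Let $\gamma\to1$ and $(1-\gamma)\ln\ln k\to R<\infty$, and let $d<\Delta e^{-R/h}$. Then $\mathbf P_x(m(T,N)\le d)\to0$, uniformly over types $x$ and models $N$ with at most $k$ states.*

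*Proof.* Suppose this event has probability at least $\alpha>0$ along a subsequence. Condition on it, and let $z_0$ be the state of $N$ nearest to $T$. Then $\mathbb EK_0\le\ln(k/\alpha)$.

Choose $d'<\Delta$ and a small $\eta>0$ with $d'e^{-(R+\eta)/(h-\eta)}>d$. Let
$$L=\Big\lceil\frac{(R+\eta)H}{h-\eta}\Big\rceil,\qquad\lambda=e^{-(h-\eta)L}.$$
Then $\lambda\ln(k/\alpha)\to0$.

Play the policy of Lemma 3.2.2(1) for $L$ steps. The event $G=\{P^\pi(U_L)\le\lambda\}$ has probability $1-o(1)$, since conditioning multiplies its failure probability by at most $1/\alpha$. Lemmas 3.3.2 and 3.3.3, with (D3), give
$$\Pr\big(G\text{ and }m(T_{U_L},z_L)\le d'\big)\le(1+L\ln b+\ln2)\,e^{-cH}\to0 .$$
By Lemma 2.2.1(1), $\mathbb E\,m(T,z_0)\ge\gamma^Ld'(1-o(1))$. This eventually exceeds $d$, which contradicts the conditioning. □

## 3.5 A Matching Construction

The optimal model copies the part of the tree that policies are likely to visit. It replaces what lies below by states from a short list. We need two ways of simplifying an MDP.

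Fix $\eta\in(0,1)$. To *round* a row is to move its entries to multiples of $1/\lceil BH/\eta\rceil$. This can be done so that rewards change by at most $\eta$ and weight vectors by at most $\eta/H$ in total variation.

**Lemma 3.5.1.** *Take a finite set of nodes of $T$ that is closed under ancestors, and round its rows. Replace each first node $v$ outside the set by a model state $z_v$. The resulting state $T'$ satisfies*
$$m(T,T')\le2\eta+\sup_\pi\mathbb E^\pi\big[\gamma^{|V|}m(T_V,z_V)\big],$$
*where $V$ is the first node visited outside the set.*

*Proof.* Use induction from the replaced nodes upward, coupling equal slots as often as possible. Rounding adds at most $(1-\gamma)\eta+\gamma\eta/H\le2\eta(1-\gamma)$ at each step. The discounted sum of these errors is at most $2\eta$. □

**Lemma 3.5.2.** *Let $M$ be a finite MDP with at most $B$ successors per state and action, and let $N$ be a model. Put $J=\lceil8H^2\eta^{-2}(B+2+\ln|M|)\rceil$. There is a model $N'$, with a state $z'$ for each $z\in N$, such that:*

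- *its rewards are multiples of $\eta/2$;*
- *each transition distribution is the empirical distribution of a list of $J$ states;*
- *$m(s,z')\le m(s,z)+\eta$ for all $s\in M$ and $z\in N$.*

*Proof.* Put $\xi=\eta/(4H)$. For a fixed pair $(z,a)$, draw $J$ independent samples from $P_z^a$. For each $s$, extend them to independent samples from an optimal coupling of $P_s^a$ and $P_z^a$.

Except with probability $(2^B+1)e^{-2J\xi^2}<1/|M|$, their mean distance exceeds the optimum by at most $\xi$, and their first marginal is within $\xi$ of $P_s^a$ in total variation. So some list raises the transport cost by at most $2\xi$ for every $s$.

Use these lists, and round the rewards down to multiples of $\eta/2$. The bound $m^{(j)}(s,z')\le m(s,z)+\eta$ follows by induction on $j$, since $(1-\gamma)\eta/2+\gamma(2\xi+\eta)\le\eta$. □

The definition of $\Delta$ supplies only one ball, of exponentially small mass, for one type. We now turn it into a short list that serves almost all trees of every type.

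**Lemma 3.5.3.** *For $\gamma$ close to 1, there are a model with $\exp(O(H^2))$ states and a set $\mathcal C$ of $H^{O(1)}$ of its states such that, for every type $y$,*
$$\mathbf P_y\big(m(T,\mathcal C)>\Delta+9\eta\big)\le\eta .$$

*Proof.* Fix a small $\xi>0$. There are $x$ and $z$ with $\mathbf P_x(m(T,z)\le\Delta+\xi)\ge e^{-O(H)}$. Condition on this event and play uniformly from $z_0=z$, so that $K_0=O(H)$.

Let $\ell=\lceil2\log_2H\rceil$. Apply Lemma 3.3.2 with $\lambda=2^{-\ell}$, and then Pinsker's inequality. This shows that the law of $T_{U_\ell}$ is within $o(1)$ in total variation of a mixture of the laws $\mathbf P_{x'}$.

Further uniform steps act on such mixtures through the irreducible type chain. So there is $c_0>0$, depending only on the source, with the following property. For each $y$, some $t\in[\ell,\ell+|X|]$ satisfies
$$\Pr(T_{U_t}\in E)\ge c_0\mathbf P_y(E)-o(1)\quad\text{uniformly over events }E.\tag{3.3}$$

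Let $f=m(T_{U_t},z_t)$. Lemma 2.2.1(1) gives $\mathbb Ef\le\Delta+\xi+o(1)$. On the other hand $\mathbb EK_t=O(H)$, so Lemma 3.3.3 and (D3) give $\Pr(f\le\Delta-\xi)\to0$. Markov's inequality, applied to the positive part of $f-\Delta+\xi$, yields
$$\Pr(f>\Delta+\eta)\le2\xi/\eta+o(1).$$

Under uniform actions, $z_t$ is independent of $T$. Let $\zeta$ be its law. For a tree $T'$, put $g(T')=\zeta\{z:m(T',z)\le\Delta+\eta\}$. Summing over the $b^t$ possible values of $U_t$ gives
$$\Pr\big(f\le\Delta+\eta\text{ and }g(T_{U_t})\le\xi b^{-t}\big)\le\xi .$$
By (3.3), if $\xi$ is small enough,
$$\mathbf P_y\big(g(T)\le\xi b^{-t}\big)\le\frac{2\xi/\eta+\xi+o(1)}{c_0}\le\frac\eta2 .$$

Draw $\lceil b^t\xi^{-1}\ln(2/\eta)\rceil=H^{O(1)}$ independent states from $\zeta$. For some outcome, their balls of radius $\Delta+\eta$ miss a set of $\mathbf P_y$-measure at most $\eta$. Let $\mathcal C$ be the union of these lists over $y$.

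It remains to shrink the model that contains $\mathcal C$. Put $\Lambda=\lceil H\ln(1/\eta)\rceil$. Let $M$ consist of all rounded trees of depth at most $\Lambda$ that end in the sink. Then $\ln|M|=e^{O(H)}$, and every tree is within $3\eta$ of a state of $M$.

Apply Lemma 3.5.2, with $J=e^{O(H)}$. By the triangle inequality, distances from trees increase by at most $7\eta$. Now keep only the states within $\Lambda$ steps of $\mathcal C$, and redirect all other transitions to the sink. This costs a further $\eta$ and leaves at most $H^{O(1)}(|A|J)^{\Lambda+1}=\exp(O(H^2))$ states. □

**Theorem 3.5.4.** *Let $\gamma\to1$, $\ln k\ge H^3$ and $(1-\gamma)\ln\ln k\to R\in[0,\infty]$. For every $d>\Delta e^{-R/h}$,*
$$\inf_{|N|\le k}\ \max_x\ \mathbf P_x\big(m(T,N)>d\big)\to0 .$$

*Proof.* For $R=0$ this follows from Lemma 3.5.3. The case $R=\infty$ follows from the finite case by decreasing $k$. So let $0<\eta<R<\infty$, and put $L=\lfloor(R-\eta)H/(h+\eta)\rfloor$.

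Given $T$, keep the proper ancestors of the set $\mathcal U$ from Lemma 3.2.2(2), and round their rows. Replace each node of $\mathcal U$ by the nearest state of $\mathcal C$, and each other exit by the sink. Call the result $T'$.

Mark a node $u$ at depth $L$ if $m(T_u,\mathcal C)>\Delta+9\eta$. Lemma 3.5.1 gives $m(T,T')\le\gamma^L\Delta+11\eta+Y$, where
$$Y=\sup_\pi P^\pi(U_L\notin\mathcal U)+\sup_\pi P^\pi(U_L\text{ is marked}).$$
By Lemmas 3.2.1 and 3.2.2, $\mathbb EY\le\eta+\omega(\eta)$.

Let $N$ contain all possible trees $T'$, their subtrees, and the model of Lemma 3.5.3. Each tree has at most $Le^{(h+\eta)L}$ kept nodes, and each node is described by $O(\ln H)$ bits. Thus
$$\ln\ln|N|\le(R-\eta)H+O(\ln H),$$
so eventually $|N|\le k$. Finally, $\gamma^L\to e^{-(R-\eta)/(h+\eta)}$. Apply Markov's inequality to $Y$ and let $\eta\to0$. □

The same rounding works for an arbitrary MDP with at most $B$ successors per state and action. Keeping all nodes above depth $L$ puts every state within $2\eta+\gamma^L/2$ of the model, which gives distance $\frac12e^{-R/\ln b}+o(1)$ for $R>0$. Sources with uniform weights have $h=\ln b$, so the noisy ones attain the worst possible exponent.

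# Chapter 4. Random MDPs

Two things separate $M_n$ from the tree. The model may be fitted to the realization, and at long horizons the cycles of $M_n$ matter. We treat them in turn.

## 4.1 Short Horizons

**Lemma 4.1.1.** *Let $H=o(\ln n)$ and $k\le n^{1-\delta}$. Fix $d$ and $\eta\in(0,1)$, and put*
$$\alpha_n=\sup_{x,\ |N|\le k}\mathbf P_x\big(m(T,N)\le d+2\eta\big).$$
*With probability tending to 1, every model with at most $k$ states is within distance $d$ of at most $(\alpha_n+n^{-\delta/4})|S|$ states of $M_n$.*

*Proof.* By Lemma 3.5.2, at a cost of $\eta$ in distance we may restrict attention to a family of models that is fixed in advance and has size $\exp(n^{1-\delta+o(1)})$.

Let $\Lambda=\lceil H\ln(1/\eta)\rceil$. The unfolding of a state to depth $\Lambda$ has at most $\sigma=b^{\Lambda+1}=n^{o(1)}$ nodes. Call the state *regular* if these nodes are distinct states. Revealing successors one at a time shows that a state is irregular with probability at most $\sigma^2/n$. It also shows that the unfoldings of two distinct states meet with probability at most $4\sigma^2/n$.

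Let $c_v$ count the states whose unfolding contains $v$. Then $\mathbb E\sum_vc_v^2=n^{1+o(1)}$. With probability tending to 1, the successor graph therefore has at most $\sqrt n$ irregular states and satisfies $\sum_vc_v^2\le n^{1+\delta/4}$. Condition on such a graph. The rows remain independent.

For a fixed model $N'$ in the family, let $Y$ count the regular states with $m^{(\Lambda)}(s,N')\le d+\eta$. The rows seen from a regular state have the law of $T|_\Lambda$, so $\mathbb EY\le\alpha_n|S|$. Changing the row of $v$ changes $Y$ by at most $c_v$. Hence
$$\Pr\big(Y>\alpha_n|S|+\tfrac12n^{1-\delta/4}\big)\le\exp\big(-\tfrac12n^{1-3\delta/4}\big).$$
Take a union bound over the family and add the irregular states. □

## 4.2 Long Horizons

A model can be accurate near a few states of $M_n$. We show that a play can avoid those states forever, while giving up only a small fraction of its steps.

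**Lemma 4.2.1.** *Fix $d<\Delta$ and $\delta\in(0,1)$. With probability tending to 1, the following holds for every model $N$ with at most $n^{1-\delta}$ states. All but $O(n^{1-\delta/5})$ states satisfy $m_\gamma(s,N)>d$ for every $\gamma$ with $H\ge(\ln\ln n)^3$.*

*Proof.* We may assume $d\ge0$. Choose $d'$ and $\eta$ with $d+2\eta<d'<\Delta-2\eta$. Put
$$H_0=(\ln\ln n)^2,\qquad L=\lceil H_0/\eta\rceil,\qquad w=\lceil n^{1-\delta/5}\rceil .$$
Lemma 3.3.3 gives $n\beta_{\gamma_0}(d'+2\eta)\le1/n$ for large $n$. By Lemma 4.1.1 at discount $\gamma_0$, with probability tending to 1 the set
$$E_N=\{s:\ m_{\gamma_0}(s,N)\le d'\}$$
has at most $w$ elements for every $N$.

Enlarge $E_N$ one state at a time. Add a new state $s$ if every action at $s$ begins some path of length between 1 and $L+1$ that ends in the current set. Let $\bar E_N$ be the final set.

Suppose that at least $2w$ states are added. For each of the first $2w$, select two witnessing paths with different first actions. These paths cover some number $v\le4w(L+2)$ of states. Each covered state outside $E_N$ has at least one outgoing slot on the paths, and each of the $2w$ added states has at least two. So at least $v+w$ slots lead from the covered set into itself.

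The probability that the graph contains a set of size $v$ with this property is at most
$$\binom{|S|}{v}2^{bv}\Big(\frac vn\Big)^{v+w}\le\big(e|X|2^b\big)^v\Big(\frac vn\Big)^w\le\big(n^{-\delta/5+o(1)}\big)^w,$$
because $L=o(\ln n)$. The sum over $v$ tends to 0. We may therefore assume that $|\bar E_N|\le3w$ for every $N$.

Each state outside $\bar E_N$ has an action after which the next $L+1$ states are certain to lie outside $\bar E_N$. Start a play from such a state $s$ and any $z\in N$. Take that action, then take $L$ actions that are $\gamma_0$-greedy, and repeat.

Throughout the play, $m_{\gamma_0}(s_t,z_t)>d'$. By Lemma 2.2.1(3), each round has expected cost at least $Ld'-H_0\ge(L+1)(d'-2\eta)$. Hence $m_\gamma(s,z)\ge\gamma^{L+1}(d'-2\eta)$. Since $L=o(H)$, this exceeds $d$ for large $n$. □

The main theorem now follows.

*Proof of Theorem 3.1.3.* Positivity of $\Delta$ is Lemma 3.3.4.

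Item 1 is trivial for $R=\infty$. Otherwise, split the sequence according to whether $H\le(\ln\ln n)^3$. Where this holds, use Theorem 3.4.1 and Lemma 4.1.1. If it fails infinitely often, then $R=0$, and Lemma 4.2.1 covers those indices.

For item 2, note that $H^3\le\ln k\le\ln n$, so $H=o(\ln n)$. Take the models of Theorem 3.5.4 with $d=\Delta e^{-R/h}+\epsilon/2$, and choose $\Lambda=O(H)$ with $\gamma^\Lambda\le\epsilon/2$. Each state of $M_n$ is regular to depth $\Lambda$ with probability $1-o(1)$. The expected fraction of states at distance more than $d+\epsilon/2$ therefore tends to 0. Markov's inequality completes the proof. □

## 4.3 Consequences for Aggregation

**Corollary 4.3.1.** *Fix a source and $\delta\in(0,1)$. If $n\to\infty$, $\gamma\to1$ and $\exp(H^3)\le k\le n^{1-\delta}$, then*
$$\operatorname{dist}_\gamma(M_n,k)-\Delta(\ln k)^{-(1-\gamma)/h}\to0\quad\text{in probability.}$$

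*Proof.* Every subsequence has a further subsequence on which $(1-\gamma)\ln\ln k$ converges in $[0,\infty]$. Apply Theorem 3.1.3, recalling that $m\le1$. □

**Corollary 4.3.2.** *Fix a noisy source, $0<\epsilon<\Delta$ and $0<\delta<\min\{1,h\ln(\Delta/\epsilon)\}$. Let $n\to\infty$ and $\gamma\to1$. With probability tending to 1, every model at average distance at most $\epsilon$ from $M_n$ has at least*
$$\min\Big\{n^{1-\delta},\ \exp\exp\big((h\ln(\Delta/\epsilon)-\delta)H\big)\Big\}$$
*states. If $H=o(\ln n)$, the same bound holds for the number of clusters in any partition of $S$ whose clusters lie within $\epsilon$ of seed states.*

*Proof.* Let $k$ be the integer part of the displayed quantity. Every subsequential limit $R$ satisfies $\Delta e^{-R/h}\ge\epsilon e^{\delta/h}>\epsilon$. Theorem 3.1.3(1) gives the first claim.

For the second, fix $\eta>0$ with $\epsilon+\eta<\epsilon e^{\delta/h}$. Given at most $k$ seeds, unfold each to depth $\lceil H\ln(1/\eta)\rceil$ and end in the sink. This gives a model within $\epsilon+\eta$ of every state. It has at most $ke^{O(H)}\le n^{1-\delta/2}$ states, and the extra factor does not change $R$. Theorem 3.1.3(1) excludes such a model. □

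The second claim covers the clustering procedure of [8, Section 4.3]. It is an asymptotic counterpart of the deterioration observed there as $\gamma$ grows.

Return now to the second scenario of Chapter 1. Take a communicating MDP with no deterministic transitions as the set of types. Perturb each reward independently, by a nondegenerate amount of size at most $\sigma$, within $[0,1]$. The original MDP is within $\sigma$ of every state, so $0<\Delta\le\sigma$. The structure thus buys an accuracy of $\sigma$ with $|X|$ states, while any accuracy below $\Delta$ is subject to Corollary 4.3.2.

# Chapter 5. Conclusion

## 5.1 Summary

For the sources of Definition 3.1.1, as $n\to\infty$ and $\gamma\to1$, we have obtained:

- the optimal distance $\Delta(\ln k)^{-(1-\gamma)/h}+o(1)$ for $\exp(H^3)\le k\le n^{1-\delta}$;
- a lower bound that holds at almost every state, for all models with at most $n^{1-\delta}$ states, however fast the horizon grows;
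- the identification of the exponent $h$ with the maximum entropy rate, and positivity of $\Delta$ for noisy sources.

## 5.2 Related Work

The metric and the compression problem come from Ferns [8] and from Ferns, Panangaden and Precup [10], who build on [7, 18]. Bacci, Bacci, Larsen and Mardare [5] study the closest $k$-state approximation of a given Markov chain and prove that its threshold problem is NP-hard. Our question concerns the value of the corresponding optimum on typical MDPs.

Rate-distortion theory [17] has been used to construct abstractions and simplified models by Abel et al. [1], by Arumugam and Van Roy [4], and, with a bisimulation distortion, by Rosas [16]. These works optimize a mutual information objective. We know of no earlier coding theorem for the number of states in the bisimulation metric.

The closest mathematical precedent is in ergodic theory. Vershik [20] uses iterated Kantorovich metrics to detect nonstandard filtrations. Heicklen, Hoffman and Rudolph [12] and Vershik and Gorbulsky [21] study the growth of the associated entropy for random walks in random scenery. Positivity of $\Delta$ is analogous to nonstandardness. Those results concern uncontrolled processes, and do not involve a choice of policy or a finite approximating MDP.

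Several of our tools are borrowed.

- Plays reflect the coupling and game descriptions of bisimulation metrics in [11, 19].
- Recursion (3.1) and its equalizing property come from maximum causal entropy [22].
- The use of (D1) is the familiar argument for random access codes [2].
- Replacing transitions by samples appears in [9].
- The closure argument in Lemma 4.2.1 is of a kind standard for sparse random graphs, as in [14].

Our lower bound concerns the metric and does not say that these MDPs are hard to control. For fixed $|A|$, Hutter [13] gives aggregations of size polynomial in $H$ and $1/\epsilon$ that retain an $\epsilon$-optimal policy. On sufficiently large noisy random MDPs, approximating behaviour to a distance below $\Delta$ is therefore far more expensive than retaining a good policy.

## 5.3 Future Work

1. **The critical distance.** We have no closed form for $\Delta$, and the lower bound in Lemma 3.3.4 is crude.

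2. **Very small and very large models.** We have not shown that $\Delta$ can be approached by models whose size is independent of $\gamma$. The range between $n^{1-\delta}$ and $n$ states is also open.

3. **Other sources.** Our proofs use at least two actions, genuinely random transitions, and locally tree-like wiring. Grids and factored MDPs would need a notion of entropy that accounts for paths that merge.

# Bibliography

[1] D. Abel, D. Arumugam, K. Asadi, Y. Jinnai, M. Littman, and L. Wong. *State abstraction as compression in apprenticeship learning.* AAAI, 2019.

[2] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. *Dense quantum coding and quantum finite automata.* Journal of the ACM 49, 2002.

[3] T. Archibald, K. McKinnon, and L. Thomas. *On the generation of Markov decision processes.* Journal of the Operational Research Society 46, 1995.

[4] D. Arumugam and B. Van Roy. *Deciding what to model: value-equivalent sampling for reinforcement learning.* arXiv:2206.02072, 2022.

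[5] G. Bacci, G. Bacci, K. G. Larsen, and R. Mardare. *On the metric-based approximate minimization of Markov chains.* arXiv:1806.00528, 2018.

[6] T. Cover and J. Thomas. *Elements of Information Theory.* Second edition, Wiley, 2006.

[7] J. Desharnais, V. Gupta, R. Jagadeesan, and P. Panangaden. *Metrics for labeled Markov systems.* CONCUR, 1999.

[8] N. F. Ferns. *Metrics for Markov Decision Processes.* M.Sc. thesis, McGill University, 2003.

[9] N. Ferns, P. S. Castro, D. Precup, and P. Panangaden. *Methods for computing state similarity in Markov decision processes.* UAI, 2006.

[10] N. Ferns, P. Panangaden, and D. Precup. *Metrics for finite Markov decision processes.* UAI, 2004.

[11] N. Ferns and D. Precup. *Bisimulation metrics are optimal value functions.* UAI, 2014.

[12] D. Heicklen, C. Hoffman, and D. Rudolph. *Entropy and dyadic equivalence of random walks on a random scenery.* Advances in Mathematics 156, 2000.

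[13] M. Hutter. *Extreme state aggregation beyond MDPs.* arXiv:1407.3341, 2014.

[14] T. Łuczak. *A note on the sharp concentration of the chromatic number of random graphs.* Combinatorica 11, 1991.

[15] C. McDiarmid. *On the method of bounded differences.* Surveys in Combinatorics, 1989.

[16] F. E. Rosas. *Adaptive state-action abstractions via rate-distortion.* arXiv:2606.06123, 2026.

[17] C. E. Shannon. *Coding theorems for a discrete source with a fidelity criterion.* IRE National Convention Record, 1959.

[18] F. van Breugel and J. Worrell. *Towards quantitative verification of probabilistic transition systems.* ICALP, 2001.

[19] F. van Breugel and J. Worrell. *The complexity of computing a bisimilarity pseudometric on probabilistic automata.* In Horizons of the Mind, LNCS 8464, 2014.

[20] A. M. Vershik. *Theory of decreasing sequences of measurable partitions.* Algebra i Analiz 6, 1994.

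[21] A. M. Vershik and A. D. Gorbulsky. *Scaled entropy of filtrations of σ-fields.* Theory of Probability and its Applications 52, 2008.

[22] B. Ziebart, J. A. Bagnell, and A. Dey. *Modeling interaction via the principle of maximum causal entropy.* ICML, 2010.
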